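# On the Value of Negatively Associated Rents for Service Hosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An application provider that hosts its service on rented edge resources pays a time-varying rent, and a fetch cost $M$ each time it starts hosting. Stochastic guarantees for this problem assume i.i.d. requests and negatively associated (NA) rents, and use the better static policy as a proxy for the optimal online policy. We ask how much an online policy can really save over the static one.

Fix a bounded marginal distribution for the rents, with mass on both sides of the break-even price. Let $\pi(M)>0$ be the saving per time-slot of a prophet who sees an i.i.d. rent sequence in advance. No NA sequence allows a larger saving. For a continuous marginal, some NA sequence lets an *online* policy save exactly $\pi(M)$. For any marginal, even one with two prices, the largest online saving is $(1-o(1))\pi(M)$ as $M\to\infty$. The main tool is a code that announces any $d$ decreasing Boolean functions of independent variables in polynomially many bits while preserving negative association. We also find the minimax regret for continuous marginals when $M$ is at least the price range and, away from break-even, the exact exponent of the worst-case excess cost of RetroRenting.

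## I. Introduction

Edge platforms rent out storage and computation through short-term contracts. In each time-slot, an application provider can either pay the current rent and serve requests at the edge, or forward them to a back-end server. Bringing the service to the edge incurs a fetch cost, so hosting pays off only during a sufficiently long favourable period.

Narayana, Moharir and Karamchandani [1] formulate this problem and propose the RetroRenting (RR) policy. In their stochastic model, requests are i.i.d. and rents are negatively associated. They compare RR with the optimal online policy, which knows the joint distribution of the input. The comparison rests on the assertion [1, Lemma 14] that this policy cannot beat the better of always hosting and never hosting.

That assertion is correct when rents are independent and are not seen in advance. Negative association gives the same concentration inequalities as independence, but it also allows past rents to say something about future ones. This raises the question that we study: *how much is negative association worth to an online policy?*

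One might expect the answer to be very little. Negative association suggests that a low price tends to be followed by a high one, whereas a policy with a large fetch cost needs notice of long stretches of low prices. We show that it can be worth as much as seeing an i.i.d. rent sequence in advance.

### A. Our Contributions

We fix the marginal distribution of the rents, with mass on both sides of the break-even price. Let $\pi(M)$ be the prophet's saving on i.i.d. rents.

- No NA rent sequence allows a long-run saving above $\pi(M)$. If the marginal is continuous, an online policy attains $\pi(M)$ on a suitable NA sequence, for every $M$.
- For an arbitrary marginal, the largest online saving is asymptotic to $\pi(M)$ as $M\to\infty$. This is our main result. With only two prices, NA rents cannot be fully predictable, so the proof uses a short NA code for the information that matters.
- If the marginal is continuous and $M$ is at least the price range, the minimax regret of a policy that does not know the joint distribution is $T\pi(M)+O(M)$ over $T$ time-slots.
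- These results show that the static benchmark of [1] is not a valid lower bound under NA rents. We prove that RR is nevertheless close to optimal, even against the offline optimum. When the mean rent differs from the break-even price, our bound has the best possible exponent.

### B. Related Work

The closest work is [1]. The same assumption on rents is used for partial hosting in [2]. For constant rent and i.i.d. requests, [3] shows that RR has linear regret against the best static policy, while perturbed-leader policies have bounded regret. Our results show that bounded regret against the optimal online policy does not extend to NA rents.

Negative dependence has also been studied in optimal stopping. Rinott and Samuel-Cahn [4] show that it can only help the stopper, and [5] gives a prophet inequality for NA values. These are lower bounds on the online value, whereas we determine how large that value can be, for a problem with switching costs.

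Closer in spirit is the work of Abdallah and Wajc [6]. For *pairwise independent* inputs, they show that an algorithm which knows the joint distribution is as hard to compete with as a prophet. They pad the instance with signals whose meaning is hidden from the competitor, and our regret lower bound uses the same principle. Our setting differs in three ways: the signals must be NA, they must have the prescribed marginal, and each takes up a time-slot.

Several of our ingredients are known. Lemma 4 is an instance of the supermodular comparison between NA and independent variables [7]. The quantity $\pi(M)$ is the loss rate of a doubly reflected random walk, and Lemma 3 uses standard arguments for such rates [8]. Interleaving binary digits is a classical device. Appending one decreasing function to independent variables appears in [9, Example 3.9], and letting a variable enter two coordinates with opposite signs appears in [10].

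## II. System Setup

### A. Network Model

We use the model of [1]. A back-end server can serve every request. While the service is hosted at the edge, up to $\kappa$ requests per time-slot are served there.

### B. Arrival Process and Rent Costs

Let $X_t$ be the number of requests and $R_t$ the rent in time-slot $t$. Write $\underline X_t=\min\{X_t,\kappa\}$, $\nu=\mathbb E X_t<\infty$ and $\mu=\mathbb E\underline X_t$. Thus $\mu$ is the break-even rent.

A family of random variables is *negatively associated* if $\operatorname{Cov}(f,g)\le0$ whenever $f$ and $g$ are bounded increasing functions of disjoint finite subfamilies. "Increasing" and "decreasing" are always meant weakly and coordinatewise.

**Assumption 1.** The arrivals are i.i.d. and independent of the rents. The rents are NA and have a common distribution $F$ on $[c_{\min},c_{\max}]\subset(0,\infty)$, with mean $c$. Both $\mathbb P(R_t<\mu)$ and $\mathbb P(R_t>\mu)$ are positive.

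Without the last condition, a static policy is optimal in the long run. We write $\mathcal N_F$ for the class of NA sequences with marginal $F$, and set $B=c_{\max}-c_{\min}$ and $a=|\mu-c|$.

### C. Sequence of Events and Cost Model

Let $r_t\in\{0,1\}$ indicate hosting in time-slot $t$, with $r_0=0$. As in [1], the rent $R_t$ is announced before $r_t$ is chosen, and the requests arrive afterwards. None of the policies that we construct uses this one-slot notice.

A forwarded request costs one unit and a fetch costs $M>1$ units. The cost in time-slot $t$ is therefore
$$C_t=X_t-r_t\underline X_t+r_tR_t+M(r_t-r_{t-1})^+ .$$
For a policy $\mathcal P$, let $J^{\mathcal P}(T)=\mathbb E\sum_{t\le T}C_t$. OPT-ON is the best online policy that knows the joint distribution of the input. OPT-OFF knows the realized input.

### D. Metric and Goal

The better static policy has long-run cost $J_0=\min\{\nu,\ \nu-\mu+c\}$ per time-slot. Our goal is to determine the largest online saving,
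$$G^*(M)=\sup_{R\in\mathcal N_F}\ \limsup_{T\to\infty}\Big(J_0-\frac{J^{\text{OPT-ON}}(T)}{T}\Big).$$

## III. Main Results and Discussion

### A. The Prophet Benchmark

Let $Y_t=\mu-R_t$ if $\mu\le c$, and $Y_t=R_t-\mu$ otherwise. This is the gain from departing from the static policy in time-slot $t$, and $\mathbb EY_t=-a$.

A *schedule* is a vector $s\in\{0,1\}^n$. Let $\operatorname{runs}(s)$ be its number of maximal runs of ones. For $y\in\mathbb R^n$, define
$$\operatorname{val}^M(s,y)=\sum_{t}s_ty_t-M\operatorname{runs}(s),\qquad \Phi^M(y)=\max_s\operatorname{val}^M(s,y).$$
We omit the superscript when it is $M$. Let $\Phi_n$ be the value of $\Phi$ at $n$ i.i.d. copies of $Y_1$, and let
$$\pi(M)=\lim_{n\to\infty}\mathbb E\Phi_n/n .$$
This is the long-run saving of a policy that sees all of an i.i.d. rent sequence in advance, but not the future requests. Let $\sigma^2=\operatorname{Var}R_1$. If $a>0$, let $\theta$ be the positive root of $\mathbb Ee^{\theta Y_1}=1$.

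**Theorem 1.** *Under Assumption 1, $J^{\text{OPT-ON}}(T)\ge T(J_0-\pi(M))-M$ for every $T$. Hence $G^*(M)\le\pi(M)$. Moreover,*
$$\frac{\sigma^2}{2M+B}\le\pi(M)\le\frac{\sigma^2}{2M}\qquad\text{if }\mu=c,\tag{1}$$
$$\frac{a}{e^{\theta(M+B)}-1}\le\pi(M)\le\frac{a}{e^{\theta M}-1}\qquad\text{if }\mu\ne c.\tag{2}$$

### B. Performance of the Optimal Online Policy

Our next result shows that the bound is exact for continuous prices.

**Theorem 2.** *Under Assumption 1, let $F$ be continuous.*

*(a) For every $M$, $G^*(M)=\pi(M)$, and the supremum is attained.*

*(b) The supremum is unchanged if it is restricted to stationary, finitely dependent sequences.*

*(c) If $M\ge B$, then for every $T$,*
$$\Big|\inf_{\mathcal P}\sup_{R\in\mathcal N_F}\big(J^{\mathcal P}(T)-J^{\text{OPT-ON}}(T)\big)-T\pi(M)\Big|\le4M,$$
*where $\mathcal P$ ranges over randomized online policies that know $F$, $T$ and the arrival distribution.*

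The constructions for Theorem 2 store information in the low-order digits of a price. It is natural to suspect that the effect disappears when prices come from a finite menu. Our main result shows that it does not.

**Theorem 3.** *Under Assumption 1, fix $F$ and $\mu$. As $M\to\infty$,*
$$1\ge\frac{G^*(M)}{\pi(M)}\ge\begin{cases}1-O(M^{-1/40})&\text{if }\mu=c,\\[2pt] 1-O(Me^{-\theta M/30})&\text{if }\mu\ne c.\end{cases}$$

In particular, $G^*(M)\sim\sigma^2/(2M)$ if $\mu=c$, and $G^*(M)=\Theta(e^{-\theta M})$ otherwise. The rent sequences used in the proof depend on $M$ and are not stationary. We have not optimized the error terms. The proof rests on the following coding theorem.

**Theorem 4.** *For each $p\in(0,1)$ there is a constant $C_p$ with the following property. Let $\xi=(\xi_1,\dots,\xi_n)$ have independent real coordinates, let $\psi:\mathbb R^n\to\{0,1\}^d$ be measurable and decreasing, and let $0<\varepsilon\le1/2$. Then one can construct random variables $W=(W_1,\dots,W_m)$, with $m\le C_p\,(d\log(d/\varepsilon))^7$, such that:*

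*(i) each $W_i$ is Bernoulli$(p)$;*

*(ii) $(\xi,W)$ is NA;*

*(iii) conditionally on any value of $\xi$, a fixed function of $W$ equals $\psi(\xi)$ with probability at least $1-\varepsilon$.*

The length $m$ does not depend on $n$. The difficulty is that the $d$ bits to be announced are *positively* correlated with each other, and may even be identical.

### C. Performance Guarantees for RR

We use RR in the counter form of [1, Appendix]. It starts with $r_1=0$ and $\Delta_0=0$, and updates
$$\Delta_t=\min\{M,(\Delta_{t-1}+\underline X_t-R_t)^+\}.$$
It sets $r_{t+1}=1$ if $\Delta_t=M$, sets $r_{t+1}=0$ if $\Delta_t=0$, and otherwise keeps $r_{t+1}=r_t$. Define $\tilde Y_t$, $\tilde\pi$ and $\tilde\theta$ as we defined $Y_t$, $\pi$ and $\theta$, with $\underline X_t-R_t$ in place of $\mu-R_t$.

**Theorem 5.** *Under Assumption 1, for every $T$ and $0<h<M$,*
$$J^{\text{RR}}(T)-J^{\text{OPT-OFF}}(T)\le(2M+\kappa+c_{\max})\Big(1+\frac{T\,\tilde\pi(M-h)}{h}\Big).$$
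*Hence the long-run excess cost per time-slot is $O(1/M)$ if $\mu=c$, and $O(Me^{-\tilde\theta M})$ if $\mu\ne c$. If $\mu\ne c$ and the rents are i.i.d., the long-run excess cost over OPT-ON is $\Omega(e^{-\tilde\theta M})$.*

The conclusion of [1], that RR approaches the optimum as $M$ grows, therefore survives the correction of the benchmark.

## IV. A Two-Price Example

Let the rent be $\mu-1$ or $\mu+1$ with equal probability, and let $M$ be an integer. For i.i.d. rents, the counter in Lemma 2 below has a uniform stationary distribution on $\{0,\dots,M\}$. This gives $\pi(M)=1/(2M+2)$.

The simplest useful NA sequence follows each long i.i.d. block by a copy with the two prices exchanged. A policy then foresees half of the time-slots and collects about $\pi(M)/2$.

It is impossible to foresee all of them. If a price path of length $n$ is high exactly on the set $S$, negative association bounds its probability by
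$$\min\{2^{-|S|},2^{-(n-|S|)}\}\le2^{-n/2}.$$
At least half of the entropy therefore remains. Even so, Theorem 3 gives $G^*(M)\sim1/(2M)$, the full saving of the prophet.

## V. Proof Outlines

### A. Proof Outline for Theorems 1 and 2

The prophet's saving equals the total overflow of a counter. This representation shows that replacing NA rents by independent ones can only increase it. For the converse, we pack the future rents into a single price by a decreasing map, which preserves negative association.

### B. Proof Outline for Theorems 3 and 4

We first hide each message bit in the parity of a large random integer, and set one randomly chosen integer to zero. The negative correlation created by this erasure outweighs the positive correlation between the parities. We then represent each integer, with noise, by the number of ones in a random binary word. Repeating the message bits makes decoding reliable.

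For Theorem 3, each long i.i.d. block of rents is preceded by a short announcement. If $\mu=c$, it describes the partial sums coarsely. If $\mu\ne c$, profitable periods are rare, and it gives the location and contents of such a period.

### C. Proof Outline for Theorem 5

RR loses $O(M)$ per fetch. Its number of fetches is bounded by the prophet's saving at a slightly smaller fetch cost.

## VI. Proofs

We use the following standard facts.

- **Closure** [11]. Negative association is preserved by independent unions, by increasing functions of disjoint groups of variables, and by changing all signs. Independent variables are NA.
- **Harris's inequality** [12]. An increasing and a decreasing bounded function of independent real variables have nonpositive covariance.
- **Hoeffding's inequality** [13]. If $S_k$ are the partial sums of $n$ independent variables, each with range at most $B$, then $\mathbb P(\max_k(S_k-\mathbb ES_k)\ge x)\le e^{-2x^2/(nB^2)}$. The bound for $S_n$ also holds for sampling without replacement.

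### A. Proof of Theorem 1

The first lemma removes the arrivals from the problem. Put $s_t=r_t$ if $\mu\le c$, and $s_t=1-r_t$ otherwise.

**Lemma 1.** *For every online policy, even one that is shown all the rents,*
$$\big|TJ_0-J^{\mathcal P}(T)-\mathbb E\operatorname{val}(s,Y)\big|\le M.$$

*Proof.* Since $r_t$ is independent of $X_t$,
$$J^{\mathcal P}(T)=T\nu-\mathbb E\Big[\sum_tr_t(\mu-R_t)-M\operatorname{runs}(r)\Big].$$
This settles the case $\mu\le c$. Otherwise, substitute $r=1-s$ and use $|\operatorname{runs}(r)-\operatorname{runs}(s)|\le1$. ∎

For a sequence $y$, define its counter, overflow and underflow by $\Delta_0=0$ and
$$\Delta_t=\min\{M,(\Delta_{t-1}+y_t)^+\},\quad O_t=(\Delta_{t-1}+y_t-M)^+,\quad U_t=(-\Delta_{t-1}-y_t)^+.$$
Thus
$$y_t=\Delta_t-\Delta_{t-1}+O_t-U_t.\tag{3}$$

**Lemma 2.** *We have $\Phi(y)=\sum_tO_t$. If $\Delta'$ is the final counter of the reversed sequence $y_n,\dots,y_{t+1}$, then*
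$$\Phi(y)=\Phi(y_{<t})+\Phi(y_{>t})+(y_t+\Delta_{t-1}+\Delta'-M)^+.\tag{4}$$

*Proof.* Let $P_t=\Phi(y_{\le t})$. Let $Q_t$ be the best value in the first $t$ time-slots when a run covering time-slot $t+1$ has also been paid for. Then $P_0=0$, $Q_0=-M$, and
$$P_t=\max\{P_{t-1},\,Q_{t-1}+y_t\},\qquad Q_t=\max\{P_{t-1}-M,\,Q_{t-1}+y_t\}.$$
By induction, $Q_t-P_t+M=\Delta_t$ and $P_t-P_{t-1}=O_t$.

The best schedule with $s_t=0$ has value $\Phi(y_{<t})+\Phi(y_{>t})$. The best with $s_t=1$ has value $Q_{t-1}+Q'+M+y_t$, where $Q'$ is the analogue of $Q$ for the reversed sequence. The term $M$ refunds the run that was paid for twice. Taking the maximum gives (4). ∎

The next lemma collects the estimates for i.i.d. gains. Its proof uses only that $Y_1$ takes both signs, has range at most $B$, and has mean $-a\le0$. It therefore applies to $\tilde Y_1$ too, with its own range and variance.

**Lemma 3.** *The limit $\pi=\pi(M)$ exists and satisfies (1) and (2). Also $n\pi-M\le\mathbb E\Phi_n\le n\pi$. If $a>0$, then*
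$$\mathbb E\Phi_n\ge n\pi-(M+2/\theta)e^{-\theta M},\qquad\mathbb P(\Phi_n>0)\le ne^{-\theta M}.\tag{5}$$

*Proof.* Split a sequence $y$ into consecutive parts $y'$ and $y''$. Let $S'$ be the largest suffix sum of $y'$ and $S''$ the largest prefix sum of $y''$. A run that crosses the boundary can be either cut in two or deleted. Hence
$$0\le\Phi(y)-\Phi(y')-\Phi(y'')\le\min\{M,(S'+S''-M)^+\}.$$
Superadditivity gives the limit and $\mathbb E\Phi_n\le n\pi$. Repeatedly splitting off $n$ time-slots gives $\mathbb E\Phi_n\ge n\pi-M$.

If $a>0$, the maximal inequality for the martingale $\exp(\theta\sum Y_t)$ shows that each of the independent variables $S',S''$ exceeds $x\ge0$ with probability at most $e^{-\theta x}$. Therefore
$$\mathbb E(S'+S''-M)^+\le\int_M^\infty(1+\theta x)e^{-\theta x}dx=(M+2/\theta)e^{-\theta M}.$$
The same splitting gives the first part of (5). The second part follows from a union bound over the starting point of a profitable run.

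It remains to prove (1) and (2). Let $-y_-\le Y_1\le y_+$ with $y_-+y_+\le B$, so that $O_t\le y_+$ and $U_t\le y_-$. By Lemma 2 and (3), the time averages of $\mathbb EO_t$ and $\mathbb EU_t$ tend to $\pi$ and $\pi+a$.

If $a=0$, take expectations and time averages in
$$(\Delta_{t-1}+Y_t)^2=\Delta_t^2+2MO_t+O_t^2+U_t^2.$$
This gives $2M\pi\le\sigma^2\le(2M+B)\pi$.

If $a>0$, do the same in
$$e^{\theta(\Delta_{t-1}+Y_t)}=e^{\theta\Delta_t}+e^{\theta M}(e^{\theta O_t}-1)-(1-e^{-\theta U_t}).$$
We have $\theta O_t\le e^{\theta O_t}-1\le\theta e^{\theta y_+}O_t$ and $\theta e^{-\theta y_-}U_t\le1-e^{-\theta U_t}\le\theta U_t$. It follows that $e^{\theta M}\pi\le\pi+a\le e^{\theta(M+B)}\pi$. ∎

**Lemma 4.** *Replacing a bounded NA vector $Y$ by independent variables with the same marginals does not decrease $\mathbb E\Phi(Y)$.*

*Proof.* In (4), $H=\Delta_{t-1}+\Delta'-M$ is an increasing function of the coordinates other than $t$. Thus
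$$\mathbb E(Y_t+H)^+=\int\mathbb P(Y_t>-x,\ H>x)\,dx\le\int\mathbb P(Y_t>-x)\,\mathbb P(H>x)\,dx.$$
So replacing $Y_t$ by an independent copy does not decrease $\mathbb E\Phi$. The new vector is NA, and we repeat this for each $t$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, every policy has $\mathbb E\operatorname{val}(s,Y)\le\mathbb E\Phi_T\le T\pi(M)$. Apply Lemma 1. ∎

### B. Proof of Theorem 2

**Lemma 5.** *Let $\xi$ be a family of independent variables. Let $V$ be a function of $\xi$ and of independent auxiliary randomness that is decreasing in $\xi$. Then $(V,\xi)$ is NA.*

*Proof.* Of two increasing functions $f,g$ of disjoint coordinates, one does not involve $V$, say $g$. Condition on everything except the arguments of $g$. Then $f$ is decreasing in those arguments, and the conditional mean of $g$ is $\mathbb Eg$. Apply Harris's inequality. ∎

*Proof of (a).* For $t\ge2$, let $R_t=F^{-1}(\xi_t)$, where the $\xi_t$ are i.i.d. uniform on $[0,1]$. Partition the binary positions into infinite sets, one for each $t$. Write the digits of $\xi_t$, in order, into the corresponding set, and call the resulting number $1-V$.

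The variable $V$ is uniform, is decreasing in every $\xi_t$, and almost surely determines all of them. Put $R_1=F^{-1}(V)$. The sequence is NA by Lemma 5. Since $F$ is continuous, $V=F(R_1)$. An online policy can therefore follow the optimal schedule from time-slot 2 onwards, with expected value $\mathbb E\Phi_{T-1}$. Lemma 1 and Theorem 1 complete the proof.

*Proof of (b).* Let $A_t$ be uniform on $\{0,\dots,q-1\}$ and $\omega_t$ uniform on $[0,1]$, all independent. For an integer $L\ge1$, put
$$R_t=F^{-1}\Big(\frac{A_t}{q}+\frac{q-1-A_{t+L}+\omega_t}{q^2}\Big).$$
This sequence is stationary and $L$-dependent, and has marginal $F$.

Each $A_t$ enters at most two rents, in opposite directions. Given increasing functions $f,g$ of disjoint sets of rents, condition on all underlying variables except those that enter both. The conditional covariance is nonpositive by Harris's inequality, after reversing the order of some variables. The two conditional means are independent. Hence the sequence is NA.

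At the start of each block of $L$ time-slots after the first, the policy knows all the $A_t$ in that block. It follows the optimal schedule for $\hat Y_t=\mathbb E[Y_t\mid A_t]$. The $Y_t$ within a block are i.i.d., and $\mathbb E|Y_t-\hat Y_t|\le B/q$. The expected value per block is therefore
$$\mathbb E\Phi(\hat Y)\ge L\pi(M)-M-LB/q.$$
Let $L$ and $q$ tend to infinity.

*Proof of (c).* By Lemma 1 and Theorem 1, the static policy has regret at most $T\pi(M)+2M$.

For the lower bound, first consider i.i.d. rents. With $s_0=0$,
$$\sum_ts_tY_t=\sum_ts_{t-1}Y_t+\sum_t(s_t-s_{t-1})Y_t.$$
For an online policy, the first sum has nonpositive mean. The second is at most $B\operatorname{runs}(s)$. Since $M\ge B$, we get $\mathbb E\operatorname{val}(s,Y)\le0$.

Now modify $R_1$ in (a), using a key $\omega\in[0,1)$. Let $\Gamma$ be uniform on $\{0,\dots,Q-1\}$ and $V'$ uniform on $[0,1]$, independently of everything else. Put $R_1=F^{-1}(\xi_1)$, where
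$$\xi_1=\begin{cases}(\omega+\Gamma+V)/Q&\text{if }\Gamma\le Q-2,\\ (\omega+\Gamma+V')/Q\bmod1&\text{if }\Gamma=Q-1.\end{cases}$$
For each fixed key, $\xi_1$ is uniform and the sequence is NA by Lemma 5. A policy that knows the key recovers $\Gamma$, and it recovers $V$ unless $\Gamma=Q-1$. Its expected value is at least $(1-1/Q)\mathbb E\Phi_{T-1}$.

If the key is uniform, then $(\omega+\Gamma+V)/Q\bmod1$ is uniform and independent of $(\xi_t)_{t\ge2}$. The mixture over keys is thus within total variation distance $1/Q$ of the i.i.d. law. Averaged over keys, a fixed policy therefore has expected value at most $T(B+M)\cdot 2/Q$.

Let $Q\to\infty$. By Lemmas 1 and 3, the worst-case regret is at least $(T-1)\pi(M)-3M$. Finally, $\pi(M)\le B\le M$. ∎

### C. Proof of Theorem 4

The first lemma turns positively correlated message bits into NA integers.

**Lemma 6.** *Let $\xi$ have independent coordinates and let $z=z(\xi)\in\{0,1\}^D$ be decreasing. Put $\rho=1-1/(4D)$. Independently of $\xi$ and of each other, let $i^*$ be uniform on $\{1,\dots,D\}$, let each $\beta_i$ be Bernoulli$(1/2)$, and let each $\Gamma_i$ satisfy $\mathbb P(\Gamma_i>k)=\rho^k$ for $k=0,1,\dots$, with values in the positive integers. Define*
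$$N_i=\mathbf 1\{i\ne i^*\}\,\beta_i\,(2\Gamma_i-1+z_i).$$
*Then $(\xi,N)$ is NA.*

*Proof.* Let $f(\xi_S,N_A)$ and $g(\xi_{S'},N_{A'})$ be bounded and increasing, with $S\cap S'=A\cap A'=\emptyset$. Let $f_0(\xi_S)$ and $g_0(\xi_{S'})$ be their averages over $(i^*,\beta,\Gamma)$ when $z$ is replaced by $0$.

Fix $\xi=x$, which also fixes $z$. Define an increasing function on $\{0,1\}^A$ by
$$h(\beta_A)=\mathbb E_\Gamma\, f\big(x_S,(\beta_i(2\Gamma_i-1+z_i))_{i\in A}\big).$$
Let $\partial_ih\ge0$ be its increment in coordinate $i$. Let $I=\sum_{i\in A}\mathbb E\,\partial_ih$ under the uniform distribution, and define $I'$ in the same way for $g$.

Given $i^*$, the functions $f$ and $g$ are independent. The conditional mean of $f$ is $\mathbb Eh-\frac12\mathbb E\,\partial_{i^*}h$ if $i^*\in A$, and $\mathbb Eh$ otherwise. The same holds for $g$ with $A'$. Since $A$ and $A'$ are disjoint,
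$$\operatorname{Cov}(f,g\mid\xi=x)=-\frac{I}{2D}\cdot\frac{I'}{2D}.\tag{6}$$

We next show that
$$0\le\mathbb E[f\mid\xi=x]-f_0(x_S)\le\frac{I}{2D}.\tag{7}$$
The lower bound follows from monotonicity. For the upper bound, let $\varphi(u)$ be the mean of $h$ when its coordinates are i.i.d. Bernoulli$(u/2)$ and coordinate $i^*$, if it lies in $A$, is then set to zero. Thus $\varphi(1)=\mathbb E[f\mid\xi=x]$. We have
$$2\Gamma_i-1\ge\mathbf 1\{\Gamma_i\ge2\}\,\big(2(\Gamma_i-1)-1+z_i\big).$$
Since the geometric distribution is memoryless, this gives $f_0(x_S)\ge\varphi(\rho)$.

For $u\in[\rho,1]$, the distribution defining $\varphi(u)$ has density at most $2(2-u)^D\le4$ with respect to the uniform distribution. Differentiating in each coordinate gives $\varphi'(u)\le\frac12\cdot4I$. Hence $\varphi(1)-\varphi(\rho)\le I/(2D)$, which proves (7).

By (6), (7) and the analogue of (7) for $g$, we have $\mathbb E[(f-f_0)(g-g_0)\mid\xi]\le0$. Both factors have nonnegative mean, so $\operatorname{Cov}(f-f_0,g-g_0)\le0$. Now write
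$$\operatorname{Cov}(f,g)=\operatorname{Cov}(f-f_0,g-g_0)+\operatorname{Cov}(f,g_0)+\operatorname{Cov}(f_0,g)-\operatorname{Cov}(f_0,g_0).$$
The last covariance is zero by independence. The function $f$ depends on $\xi_{S'}$ only through $z$, so it is decreasing in $\xi_{S'}$. The argument of Lemma 5 gives $\operatorname{Cov}(f,g_0)\le0$, and likewise $\operatorname{Cov}(f_0,g)\le0$. ∎

To pass from integers to bits, we need an inequality for random binary words. It is proved in the Appendix.

**Lemma 7.** *For each $p\in(0,1)$ there is an integer $C$ with the following property. Let $w\ge8$ be an integer, let $b=Cw^6$, and let $k\in[pb-w,pb]$ be an integer. For $0\le j\le w$, let $\mathbb E_j$ denote expectation for a uniform word in $\{0,1\}^b$ with $k+j$ ones. Let $\lambda$ be a probability vector on $\{0,\dots,w\}$ with*
$$\lambda_0\ge\tfrac12,\qquad\lambda_j\ge\tfrac1{8(w+1)}\quad\text{for all }j.$$
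*Then, for increasing functions $f,g$ of disjoint sets of coordinates,*
$$\sum_{j=0}^w\lambda_j\,\mathbb E_j\big[(f-\mathbb E_0f)(g-\mathbb E_0g)\big]\le0.$$

We use it through the following channel. Given a random variable $N\in\{0,\dots,w\}$, use fresh randomness to set
$$\tilde N=\begin{cases}0&\text{with probability }1/2,\\ N&\text{with probability }1/4,\\ \text{a uniform element of }\{0,\dots,w\}&\text{with probability }1/8,\\ \zeta&\text{with probability }1/8,\end{cases}$$
where $\zeta\in\{0,w\}$. Since $w\ge8$, we can choose the distribution of $\zeta$ so that $k=pb-\mathbb E\tilde N$ is an integer. The output $W$ is a uniform word in $\{0,1\}^b$ with $k+\tilde N$ ones. Each of its coordinates is Bernoulli$(p)$.

**Lemma 8.** *If $(Z,N)$ is NA, then so is $(Z,W)$.*

*Proof.* Let $f(Z_S,W_A)$ and $g(Z_{S'},W_{A'})$ be bounded increasing functions of disjoint coordinates. Let $f_j(Z_S)=\mathbb E_jf$ and $\bar f=\mathbb E[f\mid Z,N]$, and define $g_j$ and $\bar g$ similarly. The function $f_j(Z_S)$ is increasing in both $j$ and $Z_S$. Since the channel outputs $\tilde N=0$ with probability $1/2$ regardless of its input, $\bar f-f_0/2$ is increasing in $(Z_S,N)$. The same holds for $g$.

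Apply Lemma 7 conditionally on $(Z,N)$, and then use that $(Z,N)$ is NA:
$$\begin{aligned}\mathbb E[fg]&\le\mathbb E\big[(\bar f-f_0/2)\,g_0\big]+\mathbb E\big[f_0\,(\bar g-g_0/2)\big]\\ &\le(\mathbb Ef-\mathbb Ef_0/2)\,\mathbb Eg_0+\mathbb Ef_0\,(\mathbb Eg-\mathbb Eg_0/2)\\ &=\mathbb Ef\,\mathbb Eg-(\mathbb Ef-\mathbb Ef_0)(\mathbb Eg-\mathbb Eg_0)\ \le\ \mathbb Ef\,\mathbb Eg.\qquad∎\end{aligned}$$

*Proof of Theorem 4.* Let $z$ consist of $L=\lceil1352\log(d/\varepsilon)\rceil$ copies of each bit of $\psi(\xi)$. Put $D=dL$ and $w=8D+1$. Construct $N$ by Lemma 6 and replace each $N_i$ by $\min\{N_i,w\}$. Then pass these integers through the channel, one at a time. By closure and Lemma 8, the resulting $m=Db=O(D^7)$ bits satisfy (i) and (ii).

The decoder recovers each $\tilde N_i$ by counting ones. Copy $i$ abstains if $\tilde N_i\in\{0,w\}$. Otherwise it votes for $0$ if $\tilde N_i$ is odd, and for $1$ if it is even. Score a correct vote as $+1$, a wrong vote as $-1$, and an abstention as $0$.

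Given $\xi$ and $i^*$, the scores are independent. The uniform noise contributes zero to their means, because $w-1$ is even. The score of $i^*$ has mean zero, and every other score has mean
$$\tfrac14\cdot\tfrac12\cdot\mathbb P(\Gamma_i\le4D)\ge\frac{1-1/e}{8}\ge\frac1{13}.$$
The total score for a message bit thus has mean at least $L/26$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-L/1352}\le\varepsilon/d$. Majority decoding gives (iii). ∎

### D. Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound we construct $Y$, which determines $R$.

Start with $n$ i.i.d. copies of $Y_1$ and a list of $d$ increasing events that depend on them. Apply Theorem 4 to the indicators of the complementary events, with $p=\mathbb P(Y_1>0)$. Replace each bit $W_i$ by
$$W_iY_i^{\rm hi}+(1-W_i)Y_i^{\rm lo},$$
where $Y_i^{\rm hi}$ and $Y_i^{\rm lo}$ are fresh copies of $Y_1$ conditioned to be positive and nonpositive, respectively. This is an increasing function of its three arguments. It has the distribution of $Y_1$, and its sign reveals $W_i$.

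A *frame* consists of these $m$ variables followed by the $n$ original ones. A concatenation of independent frames belongs to $\mathcal N_F$. The policy uses $s_t=0$ during the announcement, decodes it, and then follows a schedule for the remaining $n$ time-slots. If this schedule has expected value at least $v$, Lemma 1 gives
$$G^*(M)\ge\frac{v}{n+m}.\tag{8}$$

**Case 1: $\mu=c$.** Let $q=\lceil M^{1/40}\rceil$. Take $q^5$ cells of length $\ell=\lceil M^2/q^4\rceil$, so that $n=q^5\ell\ge qM^2$. For each cell and each integer $|j|\le q^5$, announce whether the sum over the cell is at least $jM/q^6$. Take $\varepsilon=e^{-q}$. Then $d=O(q^{10})$ and
$$m=O(q^{77})=O(M^2)=O(n/q).$$

Call the frame good if decoding succeeds and all partial sums within each cell have absolute value at most $M/q$. By Hoeffding's inequality, for large $M$ this fails with probability at most $e^{-q}+2q^5e^{-q^2/B^2}$.

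Let $\hat y$ contain the decoded, rounded sum of each cell in the last position of that cell, and zeros elsewhere. In a good frame, the partial sums of $\hat y$ and $Y$ differ by at most $q^5\cdot M/q^6+M/q$. Their sums over any interval therefore differ by at most $\eta=4M/q$.

The policy follows a schedule $s$ that is optimal for $\hat y$ at fetch cost $M+\eta$. In a good frame,
$$\operatorname{val}^M(s,Y)\ge\Phi^{M+\eta}(\hat y)\ge\Phi^{M+2\eta}(Y).$$
All values are bounded by a polynomial in $q$, so the other frames contribute $o(1)$. By Lemma 3 we may take
$$v=\frac{n\sigma^2}{2M+4\eta+B}-(M+2\eta)-o(1)=\frac{n\sigma^2}{2M}\big(1-O(1/q)\big).$$
The claim follows from (1) and (8).

**Case 2: $\mu\ne c$.** Let $\ell=\lceil e^{\theta M/30}\rceil$, and let $K$ be the power of two in $[\ell^{22},2\ell^{22})$. Take $K$ cells of length $\ell$, labelled by binary words of length $\log_2K$, so that $n=K\ell$. Let $E_j$ be the increasing event that $\Phi$ is positive on cell $j$. Write $Y_{j,u}$ for entry $u$ of that cell. Announce the following increasing events:

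- for each label position and each bit value, the union of the $E_j$ whose labels have that bit in that position;
- for each $u\le\ell$ and each multiple $x$ of $\ell^{-2}$ in $[-B-1,B]$, the event $\bigcup_j(E_j\cap\{Y_{j,u}\ge x\})$.

Take $\varepsilon=e^{-2\theta M}$. Then $d=O(\ell^3)$ and $m=O(\ell^{21}M^7)=O(n/\ell)$.

The first family determines whether exactly one $E_j$ occurs, and if so, which one. In that case, the second family gives every entry of cell $j$ rounded down to a multiple of $\ell^{-2}$. The policy follows the optimal schedule for these rounded values in that cell. If the decoded message does not identify a unique cell, it uses $s=0$.

When decoding succeeds and the cell is unique, the value obtained is within $1/\ell$ of $\Phi$ on that cell. A decoding error changes the value by $O(\ell M)$, since the policy acts in at most one cell. By independence of the cells, we may take
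$$v=K\Big(\mathbb E\Phi_\ell-\frac{\mathbb P(E_1)}{\ell}\Big)\big(1-\mathbb P(E_1)\big)^{K-1}-O(\varepsilon\ell M).$$
By (5), $K\,\mathbb P(E_1)=O(\ell^{-7})$, and the first bracket is at least $\ell\pi(M)-O(Me^{-\theta M})$. Since $\pi(M)=\Theta(e^{-\theta M})$, we get $v\ge n\pi(M)(1-O(M/\ell))$. The claim follows from (8). ∎

### E. Proof of Theorem 5

Apply Lemma 2 to $y_t=\underline X_t-R_t$. Its counter is the one used by RR, and the cost of OPT-OFF is $\sum_tX_t-\sum_tO_t$. By (3), the excess cost of RR is
$$\sum_t(1-r_t)O_t+\sum_tr_tU_t-\sum_tr_t(\Delta_t-\Delta_{t-1})+M\operatorname{runs}(r).$$
Let $N$ be the number of decisions to fetch made by time $T$. A term of the first sum is nonzero only at such a decision, and is at most $\kappa$. A term of the second is nonzero only at an eviction, and is at most $c_{\max}$. The counter drops by at most $M$ over each hosting run. The excess is therefore at most $(2M+\kappa+c_{\max})N$. This is essentially the per-frame estimate of [1].

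Each fetch ends an interval, starting just after the last visit of the counter to $0$, on which $y$ sums to at least $M$. These intervals are disjoint. Similarly, evictions give disjoint intervals on which $-y$ sums to at least $M$. Use the fetches if $\mu\le c$ and the evictions otherwise. At fetch cost $M-h$, each interval is worth at least $h$, so
$$N\le1+\Phi^{M-h}(\tilde Y)/h.$$
The sequence $\tilde Y$ is NA by closure. Lemmas 3 and 4 give the stated inequality. Take $h=M/2$ if $\mu=c$, and $h=1$ otherwise.

For the lower bound, let the rents be i.i.d. and let $\mu\ne c$. Then $s_t$ under RR is independent of $Y_t$, so $\mathbb E\operatorname{val}(s,Y)\le-a\sum_t\mathbb Es_t$.

If $\mu<c$, then $O_t>0$ forces $s_{t+1}=1$, and $\sum_tO_t=\Phi(\tilde Y)$. If $\mu>c$, then $U_t>0$ forces $s_{t+1}=1$. In this case $\sum_tU_t\ge\Phi(\tilde Y)$, because $M-\Delta_t$ is the counter of $\tilde Y$ started at $M$ instead of $0$. In both cases,
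$$\Phi(\tilde Y)\le(\kappa+c_{\max})\sum_ts_{t+1}.$$
By Lemma 1, the long-run cost of RR is at least $J_0+a\tilde\pi(M)/(\kappa+c_{\max})$. That of OPT-ON is at most $J_0$, and (2) completes the proof. ∎

## VII. Conclusions and Future Work

We have shown that the largest saving available to an online policy under NA rents is the saving of a prophet under i.i.d. rents. This holds exactly for continuous marginals, and asymptotically in the fetch cost for every marginal satisfying Assumption 1. The rent sequences that achieve it are deliberately constructed. They show what the NA assumption permits, and are not models of real prices.

Three questions remain open. We do not know whether $G^*(M)=\pi(M)$ holds exactly for finitely many prices and large $M$, or whether Theorem 3 holds for stationary sequences. It would also be useful to know the largest saving under a stronger form of negative dependence, such as the strongly Rayleigh property.

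## Appendix: Proof of Lemma 7

We take $C$ large in terms of $p$ only. In particular, $0\le k\le k+w\le b$.

We may assume that $f$ and $g$ depend on the two parts $A,A'$ of a partition of the coordinates. Given the number of ones in each part, the two parts are independent and uniform. We can therefore replace $f$ and $g$ by their conditional means, which are increasing functions of these counts.

The inequality is bilinear and unaffected by adding constants. So it suffices to treat
$$f=\mathbf 1\{A\text{ has at least }u\text{ ones}\},\qquad g=\mathbf 1\{A'\text{ has at least }v\text{ ones}\},$$
with $1\le u\le|A|$ and $1\le v\le|A'|$.

Write $f_j=\mathbb E_jf$ and $g_j=\mathbb E_jg$, both of which increase with $j$. Let $\gamma_j=\mathbb E_j[(f-f_0)(g-g_0)]$ and $j_*=u+v-1-k$. We have $fg=0$ for $j\le j_*$, and $(1-f)(1-g)=0$ for $j\ge j_*$. Hence
$$\gamma_j=f_0g_0-f_jg_0-f_0g_j\le-\max\{f_jg_0,\,f_0g_j\}\qquad(j\le j_*),\tag{9}$$
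$$\gamma_j=(f_j-f_0)(g_j-g_0)-(1-f_j)(1-g_j)\qquad(j\ge j_*).\tag{10}$$

If $j_*\ge w$, every $\gamma_j$ is nonpositive. If $j_*\le0$, then $\gamma_0=-(1-f_0)(1-g_0)$ and $\gamma_j\le-\gamma_0$, so $\lambda_0\ge1/2$ suffices.

Now let $0<j_*<w$. Put $\tau=f_{j_*}=1-g_{j_*}$ and $\delta=1/(32(w+1))$. By exchanging the two parts, we may assume that $\tau\le1/2$. We will show that
$$(f_w-f_0)(g_w-g_0)\le\delta\tau,\qquad\max\{\tau g_0,\,(1-\tau)f_0\}\ge\tau/4.\tag{11}$$
Since $\lambda_{j_*}\ge4\delta$, (9)–(11) then give $\sum_j\lambda_j\gamma_j\le\delta\tau-4\delta\cdot\tau/4=0$.

**Case 1: $\tau\le\delta b^{-w}$.** Deleting or adding uniformly chosen ones takes a uniform word to a uniform word. A word with $k+w$ ones and $f=1$ can be reduced to $u+v-1$ ones in at most $b^{w-j_*}$ ways, and at least one of them keeps $f=1$. Thus $f_w\le b^{w-j_*}\tau$.

Similarly, a word with $k$ ones and $g=0$ can be enlarged to $u+v-1$ ones while keeping $g=0$, because $u\le|A|$. Thus $1-g_0\le b^{j_*}\tau$. It follows that $f_w(1-g_0)\le b^w\tau^2\le\delta\tau$ and $g_0\ge1-\delta$. This proves (11).

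**Case 2: $\tau>\delta b^{-w}$.** Let $\alpha\le b/2$ be the size of the smaller part, and let $Z$ be the number of ones in it. Let $H=\{f=1\}$ if this part is $A$, and $H=\{g=0\}$ otherwise. The event $H$ is determined by $Z$, and $\mathbb P_{j_*}(H)=\tau$.

Write $n=k+j$, so that $|n-pb|\le w$. For $0\le i\le\alpha$ with $|i-p\alpha|\le b^{2/3}$, the hypergeometric formula gives
$$\frac{\mathbb P_{j+1}(Z=i)}{\mathbb P_j(Z=i)}=\frac{b-\alpha-n+i}{n+1-i}\cdot\frac{n+1}{b-n}=1+O_p(b^{-1/3}).$$
Indeed, the numerator and denominator of the first factor are $(1-p)(b-\alpha)$ and $p(b-\alpha)$, up to $O(b^{2/3})$. By Hoeffding's inequality, the other values of $i$ have total probability at most $2e^{-b^{1/3}}$ under every $\mathbb P_j$. Multiplying at most $w$ of these ratios, we obtain
$$|\mathbb P_w(H)-\mathbb P_0(H)|\le O_p(wb^{-1/3})\,\tau+2e^{-b^{1/3}}.$$

Since $b^{1/3}=C^{1/3}w^2$, we can choose $C$ so that, for all $w\ge8$, the first term is at most $\delta\tau/2$ and the second is at most $\delta^2b^{-w}/2\le\delta\tau/2$.

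If the smaller part is $A$, then $f_w-f_0\le\delta\tau$, and so $(1-\tau)f_0\ge\tau/4$. Otherwise $g_w-g_0\le\delta\tau$, and so $g_0\ge1/4$. In both cases (11) holds. ∎

## References

[1] V. S. Ch. Lakshmi Narayana, S. Moharir, and N. Karamchandani, "On renting edge resources for service hosting," arXiv:1912.11300.

[2] V. S. Ch. Lakshmi Narayana, M. Agarwala, R. Sri Prakash, N. Karamchandani, and S. Moharir, "Online partial service hosting at the edge," arXiv:2103.00555.

[3] R. Sri Prakash, N. Karamchandani, and S. Moharir, "On the regret of online edge service hosting," arXiv:2303.06851.

[4] Y. Rinott and E. Samuel-Cahn, "Comparisons of optimal stopping values and prophet inequalities for negatively dependent random variables," *Ann. Statist.*, vol. 15, 1987.

[5] N. Immorlica, S. Singla, and B. Waggoner, "Prophet inequalities with linear correlations and augmentations," arXiv:2001.10600.

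[6] S. Abdallah and D. Wajc, "Price of ignorance in pairwise-independent prophet inequalities," arXiv:2612.01408.

[7] T. C. Christofides and E. Vaggelatou, "A connection between supermodular ordering and positive/negative association," *J. Multivariate Anal.*, vol. 88, 2004.

[8] L. N. Andersen, S. Asmussen, P. W. Glynn, and M. Pihlsgård, "Lévy processes with two-sided reflection," in *Lévy Matters V*, Springer, 2015.

[9] K. Alishahi, M. Barzegar, and M. Zamani, "On tail triviality of negatively dependent stochastic processes," arXiv:2203.03935.

[10] Z. Chi, A. Ramdas, and R. Wang, "Multiple testing under negative dependence," arXiv:2212.09706.

[11] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

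[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
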